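# Cloning Is as Hard as Learning for Complex Varieties and Hypergraph States

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate cloning asks for one more copy of an unknown quantum state, and learning asks for a description of it. We compare their sample complexities for structured classes of pure states. First, we show that a class containing a complex projective variety of dimension $D$ is at least as hard to clone as the class of all states in $\mathbb C^{D+1}$. The bound is sharp for every number of input and output copies and requires neither symmetry nor smoothness. Consequently, for every class parametrized by complex polynomials, cloning and learning have the same sample complexity up to the logarithm of the degree. This covers matrix product states and other tensor networks. Second, we show that cloning $q$-qubit hypergraph states of fixed order $k\ge3$ takes $\Theta(q^{k-1})$ copies, as many as learning them. This settles an open problem of Bansal, Caro and Mahajan.

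## 1 Introduction

Learning a source and producing more data from it are two basic statistical tasks. For probability distributions, the second task is called sample amplification, and it can be much cheaper than the first. A distribution on $d$ points can be amplified from $O(\sqrt d)$ samples, although learning it takes $\Theta(d)$ [3, 4]. The quantum counterpart is approximate cloning. For the class of all pure states, Werner's optimal cloner [21] shows that there is no such saving. The same holds for mixed states of bounded rank [11, 15].

Quantum learning theory mostly concerns smaller, structured classes. Bansal, Caro and Mahajan [5] asked whether structure can make cloning easier than learning, and proved that it does not for stabilizer states. They posed the case of hypergraph states as an open problem, and also named matrix product states and shallow circuits. Fanizza et al. [11] asked more generally when cloning is as hard as learning. Herasymenko et al. [13] studied continuous structured families, and pointed out that for these a learner does not by itself yield a cloner.

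In this paper, we answer the question for two kinds of algebraic classes (Table 1). For complex varieties, we replace the symmetry in Werner's argument by integration by parts on the variety. For hypergraph states, we prove that a random set of $c_kq^{k-1}$ points of $\mathbb F_2^q$ can be recovered from its moments of degree $k$.

Our contributions are the following.

- We prove that linear spaces are the easiest varieties of a given dimension to clone and to learn (Theorem 3.1).
- We give upper bounds for both tasks that match these lower bounds up to the logarithm of the degree (Theorem 4.1 and Corollary 4.4).
- We show that with at most $c_kq^{k-1}$ copies of a hypergraph state, every cloner has exponentially small worst-case fidelity (Theorem 5.1).

| Class | Learning | One extra copy |
|---|---|---|
| All states in $\mathbb C^{D+1}$ | $\Theta(D)$ [7] | $\Theta(D)$ [21] |
| Stabilizer states | $\Theta(q)$ [19] | $\Theta(q)$ [5] |
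| Polynomial class, degree $k\ge2$ (ours) | $\Omega(D)$, $O(D\log k)$ | $\Omega(D)$, $O(D\log k)$ |
| Matrix product states (ours) | $\Omega(q\chi^2)$, $O(q\chi^2\log q)$ | $\Omega(q\chi^2)$, $O(q\chi^2\log q)$ |
| Hypergraph states, order $k\ge3$ | $\Theta(q^{k-1})$ [2] | $\Omega(q)$ [5]; $\Theta(q^{k-1})$ (ours) |

*Table 1: Sample complexities at small constant error ($q$: number of qubits, $D$: complex dimension, $\chi$: bond dimension, with $q\ge4\lceil\log_2\chi\rceil$).*

## 2 Preliminaries

### 2.1 Cloning and learning

Let $\mathcal H$ be a finite-dimensional complex Hilbert space. Pure states are unit vectors up to phase, that is, points of the projective space $\mathbb P$ of $\mathcal H$. Write $[\psi]=|\psi\rangle\langle\psi|$, and let $\mathcal S\subseteq\mathbb P$ be a class of states.

**Definition 2.1 (Cloning).** For $n<N$, let
$$F_{\mathcal S}(n,N)=\max_\Lambda\inf_{\psi\in\mathcal S}\big\langle\psi^{\otimes N},\Lambda([\psi]^{\otimes n})\,\psi^{\otimes N}\big\rangle ,$$
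where $\Lambda$ ranges over quantum channels. Let $n_{\rm cl}(\epsilon,m)$ be the least $n$ with $F_{\mathcal S}(n,n+m)\ge1-\epsilon$.

**Definition 2.2 (Learning).** A learner measures $\psi^{\otimes n}$ and outputs a state $\hat\psi\in\mathbb P$. Let $R_{\mathcal S}(n)$ be the minimax value of $\mathbb E[1-|\langle\hat\psi,\psi\rangle|^2]$ over $\mathcal S$. Let $n_{\rm le}(\epsilon)$ be the least $n$ with $R_{\mathcal S}(n)\le\epsilon$.

These quantities do not change when $\mathcal S$ is replaced by its closure. The risk of a learner depends only on its measure-and-prepare channel. Such channels form a compact convex set, and each can be realized with finitely many outcomes. An output of fidelity $F$ has trace distance between $1-F$ and $\sqrt{1-F}$ from the target, so at constant error our results also apply to the trace distance used in [5].

### 2.2 Algebraic classes

A *variety* is an irreducible subset of $\mathbb P$ defined by homogeneous polynomial equations. It may be singular, and its dimension is its complex dimension. The *Hilbert function* of a class is
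$$h_{\mathcal S}(j)=\dim\operatorname{span}\{\psi^{\otimes j}:\psi\in\mathcal S\}.$$

**Definition 2.3 (Polynomial class).** Let $\Psi:\mathbb C^P\to\mathcal H$ be a polynomial map of degree $k\ge1$. The normalized nonzero values of $\Psi$ form a *polynomial class of degree $k$*. By Chevalley's theorem, its closure is a variety. The dimension $D$ of this variety is the maximal rank of the differential of the induced map to $\mathbb P$. We call $D$ the dimension of the class.

For example, the states of a tensor network with $k$ free tensors form a polynomial class of degree $k$.

**Lemma 2.4.** *A polynomial class of degree $k$ and dimension $D$ satisfies $h_{\mathcal S}(j)\le k^D\binom{j+D}{D}$.*

**Definition 2.5 (Hypergraph states).** The hypergraph states of order $k$ on $q$ qubits are
$$\psi_f=2^{-q/2}\sum_{z\in\mathbb F_2^q}(-1)^{f(z)}|z\rangle ,$$
where $f$ is a polynomial over $\mathbb F_2$ of degree at most $k$ with $f(0)=0$.

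**Notation.** Inner products are antilinear in the first argument. The symmetric subspace of $\mathcal H^{\otimes N}$ is $\mathrm{Sym}^N$, and $P_{\rm sym}$ is the projection onto it. The von Neumann entropy is $S$, and $\log$ is the natural logarithm. We write $m=N-n$. Proofs are in Appendix A.

## 3 Lower Bound for Complex Varieties

**Theorem 3.1.** *Suppose that the closure of $\mathcal S$ contains a variety $X$ of dimension $D\ge1$. Then, for all $0\le n<N$,*
$$F_{\mathcal S}(n,N)\le\frac{\binom{n+D}{D}}{\binom{N+D}{D}},\qquad R_{\mathcal S}(n)\ge\frac{D}{n+1+D}.$$
*In particular, $F_{\mathcal S}(n,n+1)\le\frac{n+1}{n+1+D}$.*

Both bounds are equalities when $\mathcal S$ consists of all states in a subspace of dimension $D+1$ [7, 21].

The theorem follows from two lemmas. We split the output of a cloner according to the number $j$ of registers that are orthogonal to $\psi$. We then show that mass at $j=0$ forces mass at $j=1,\dots,m$.

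### 3.1 Integration by parts

Fix an orthonormal basis $e_0,e_1,\dots$ of $\mathcal H$, with matrix units $E_{il}$. Let $\mathsf U$ be the unitary group of $\mathcal H$, and let $\mathsf U_0$ be the stabilizer of the line $\mathbb Ce_0$. For a smooth function $f$ on $\mathsf U$ and a skew-Hermitian $A$, put $\partial_Af(g)=\frac{d}{dt}f(ge^{tA})|_{t=0}$. Extend this complex-linearly to all matrices $A$, so that $[\partial_A,\partial_B]=\partial_{[A,B]}$. For $i\ge1$, define
$$\nabla_i=\partial_{E_{i0}},\qquad\bar\nabla_i=-\partial_{E_{0i}}.$$
These vector fields are complex conjugates of each other, and
$$[\nabla_i,\bar\nabla_i]=\partial_{E_{00}-E_{ii}}.\tag{1}$$

Let $\omega$ be the Fubini–Study form, and let $\mu$ be the probability measure proportional to $\omega^D$ on the regular part of $X$. At each regular point $x$, choose measurably a frame $g(x)\in\mathsf U$ such that $g(x)e_0$ represents $x$ and $g(x)e_0,\dots,g(x)e_D$ span the tangent space of the cone over $X$. For a function $\varphi$ on $\mathsf U$, write $\int\varphi=\int\varphi(g(x))\,d\mu(x)$.

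A vector-valued function $f$ on $\mathsf U$ is *equivariant* if $f(gh)=\pi(h)^{-1}f(g)$ for all $h\in\mathsf U_0$, where $\pi$ is a unitary representation of $\mathsf U_0$.

**Lemma 3.2.** *For every smooth equivariant $f$,*
$$\int\sum_{i=1}^D\|\bar\nabla_if\|^2=-\int\sum_{i=1}^D\langle f,\nabla_i\bar\nabla_if\rangle .$$
*The same holds with $\nabla_i$ and $\bar\nabla_i$ exchanged.*

### 3.2 A recursion for the number of wrong registers

Let $K:\mathcal H^{\otimes n}\to\mathrm{Sym}^N$ be any linear map, and put
$$w(g)=(g^{-1})^{\otimes N}K(ge_0)^{\otimes n}.$$
Let $\varrho(A)$ be the operator on $\mathrm{Sym}^N$ obtained by summing $A$ over the $N$ registers. *Level $j$* is the eigenspace of $\varrho(E_{00})$ with eigenvalue $N-j$, and $w_j$ is the component of $w$ in it. The operator $T=\sum_{i=1}^D\varrho(E_{ii})$ counts the errors in tangent directions, and $0\le T\le j$ on level $j$. Define
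$$p_j=\int\|w_j\|^2,\qquad t_j=\int\langle w_j,Tw_j\rangle,\qquad t_{N+1}=0 .$$

**Lemma 3.3.** *For $0\le j\le N$, we have $(N-j)\,t_{j+1}\ge(m-j)(Dp_j+t_j)$.*

**Remark 3.4.** No normalization of $K$ is needed. The cloning bound therefore also holds for the $\mu$-average fidelity of a probabilistic cloner conditioned on success, however small its success probability.

## 4 Learning and Cloning Algebraic Classes

We next bound both sample complexities from above by the Hilbert function.

**Theorem 4.1.** *Suppose that $h_{\mathcal S}(j)\le\delta\binom{j+D}{D}$ for all $j\ge0$, and put $L=\log\delta+2(D+1)$. Then, for $1\le n<N$,*
$$F_{\mathcal S}(n,N)\ge(n/N)^{8L},\qquad R_{\mathcal S}(n)\le\frac{8L}{n+1}.$$

Every variety $X$ of dimension $D$ satisfies the hypothesis with $\delta=\deg X$ [8].

To prove the theorem, fix a finitely supported prior on $\mathcal S$. Put $\tau_n=\mathbb E[\psi]^{\otimes n}$ and $\Delta_n=S(\tau_n)-S(\tau_{n-1})$. The first lemma reduces both tasks to these entropy increments, and the second bounds them.

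**Lemma 4.2.** *On average over the prior, some learner with $n$ copies has fidelity at least $e^{-\Delta_{n+1}}$. Some cloner from $n$ to $N$ copies has average fidelity at least $e^{-(\Delta_{n+1}+\dots+\Delta_N)}$.*

**Lemma 4.3.** *Under the hypothesis of Theorem 4.1, $\Delta_n\le8L/n$ for all $n\ge1$.*

**Corollary 4.4.** *Let $\mathcal S$ be a polynomial class of degree $k$ and dimension $D\ge1$. For all $\epsilon\le1/4$ and $m\ge1$, both $n_{\rm le}(\epsilon)$ and $n_{\rm cl}(\epsilon,m)/m$ lie between*
$$\frac{D}{2\epsilon}\qquad\text{and}\qquad\frac{9D(4+\log k)}{\epsilon}.$$

**Example 4.5 (Matrix product states).** Open-boundary matrix product states of bond dimension $\chi$ on $q\ge2$ qubits form a polynomial class of degree $q$. With $\chi_i=\min\{\chi,2^i,2^{q-i}\}$, its dimension is $D=\sum_{i=1}^q(2\chi_{i-1}\chi_i-\chi_i^2)$ [14]. If $q\ge4\lceil\log_2\chi\rceil$, then $D=\Theta(q\chi^2)$. Both learning and producing one extra copy then need $\Omega(q\chi^2/\epsilon)$ copies, and $O(q\chi^2\log q/\epsilon)$ copies suffice.

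**Example 4.6 (Shallow circuits).** Consider the outputs of depth-$t$ circuits of one- and two-qubit gates on $q\ge2$ qubits. They include the product states, which form a variety of dimension $q$. There are at most $q^{qt}$ layouts. Each output is a polynomial of degree at most $qt$ in at most $8qt$ gate entries, so $h_{\mathcal S}(j)\le(qt)^{9qt}\binom{j+8qt}{8qt}$. At constant depth, both tasks therefore need $\Omega(q/\epsilon)$ copies, and $O(q\log q/\epsilon)$ suffice.

## 5 Lower Bound for Hypergraph States

Hypergraph states form a finite class, so Theorem 3.1 does not apply to them.

**Theorem 5.1.** *For every $k\ge3$ there is $c_k>0$ such that, for all sufficiently large $q$ and all $n\le c_kq^{k-1}$, the hypergraph states of order $k$ satisfy*
$$F_{\mathcal S}(n,n+1)\le2^{-c_kq}.$$

Arunachalam et al. [2] proved that, for fixed $k$, identifying $f$ with probability $2/3$ takes $\Theta(q^{k-1})$ copies of $\psi_f$. Repeating their algorithm, taking a majority vote and preparing the result gives a cloner. This yields the following.

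**Corollary 5.2.** *For fixed $k\ge3$ and $\epsilon\in(0,1)$, hypergraph states of order $k$ have $n_{\rm cl}(\epsilon,1)=\Theta(q^{k-1})$.*

### 5.1 Recovering a set from its moments

Put
$$d=k-1,\qquad a=\Big\lfloor\frac{q}{d+4d^2+120kd^2}\Big\rfloor,\qquad b=4da,\qquad\ell=120d^2a .$$
Among the coordinates of $z\in\mathbb F_2^q$, fix three disjoint groups:
$$x=(x^1,\dots,x^d)\in(\mathbb F_2^a)^d,\quad u=(u^1,\dots,u^d)\in(\mathbb F_2^b)^d,\quad y=(y^1,\dots,y^k)\in(\mathbb F_2^\ell)^k .$$
Let $v(z)$ list all products of $k$ distinct coordinates of $z$. The *moment vector* of a tuple $\mathbf z=(z_1,\dots,z_N)$ is $\sigma(\mathbf z)=\sum_iv(z_i)$. The tuple is *good* if the $N$ tensors $x_i^1\otimes\dots\otimes x_i^d$ are linearly independent.

Theorem 5.1 rests on the following count.

**Proposition 5.3.** *Fix $k\ge3$ and let $q\to\infty$. Uniformly in $1\le N\le(a/2)^d$, the number of ordered pairs of good tuples with equal moment vectors is at most $(1+o(1))\,N!\,2^{qN}$.*

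Thus almost all such pairs consist of a tuple and one of its reorderings.

### 5.2 Two lemmas for the count

A direct union bound over the second tuple is too expensive, so we take it only over the short group $x$. These coordinates determine a linear code $G$ that contains every other column of the pair. We then use the groups $y$ and $u$ to test $G$.

The first lemma is a weak form of an estimate of Bhrushundi et al. [6].

**Lemma 5.4.** *Take $t\le(b/2)^d$ independent tensors, each a product of $d$ independent uniform vectors in $\mathbb F_2^b$. Let $\kappa$ be $t$ minus the dimension of their span. Then $\Pr(\kappa>0)\le td2^{-b/2}$, and $\mathbb E\lambda^\kappa\le(1+\lambda d2^{-b/2})^t$ for $\lambda\ge1$. This holds for any positive integer $b$.*

The second lemma says that $G$ either supports many independent product terms or is close to the code of a matching. Let $E=E_1\sqcup E_2$ with $|E_1|=|E_2|=N$. For a matching $M$ between $E_1$ and $E_2$, let $H_M\subseteq\mathbb F_2^E$ consist of the vectors that are constant on each edge and zero at unmatched elements.

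**Lemma 5.5.** *Let $G\subseteq\mathbb F_2^E$ be a subspace of dimension $N-r$ whose projections to $E_1$ and to $E_2$ are injective. There is an integer $0\le t\le N$ such that, with $s=r+t$, both of the following hold.*

1. *There are a set $J\subseteq E$ of size $t$ and subspaces $G_1,G_2,G_3\subseteq G$, each projecting bijectively onto $\mathbb F_2^J$, such that every coordinate outside $J$ vanishes identically on at least one of them.*
2. *There is a matching $M$ with at least $N-18s$ edges such that $G\cap H_M$ has codimension at most $9s$ in $H_M$.*

## 6 Connection and Comparison with Earlier Results

### 6.1 Comparison to symmetric classes

Werner's argument [21] uses the irreducibility of $\mathrm{Sym}^N$. It extends to families of coherent states of a group, where it gives the exact fidelity $h_{\mathcal S}(n)/h_{\mathcal S}(N)$; see [9]. A general variety has no such group, and its averaged state need not be proportional to a projection. Theorem 3.1 needs only Stokes' theorem. The identity (2) in its proof is a form of the classical Bochner–Kodaira identity.

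### 6.2 Connection with entropy methods

The two procedures in Lemma 4.2 are the pretty good measurement and the Petz map. The cloning estimate is a pure-state form of known recovery bounds [16]. Bounding risk by increments of information follows Yang and Barron [22]. Using only $S(\tau_n)\le\log h_{\mathcal S}(n)$ would cost an extra $\log(1/\epsilon)$. Lemma 4.3 avoids this by localizing around a first estimate.

### 6.3 Connection with tensor decompositions and codes

The lower bound in [5] uses bipartite graph states and the rank of a matrix of moments. For order $k$, flattening the moment tensor gives matrices of rank $O(q^{\lfloor k/2\rfloor})$, so matrix rank cannot detect $q^{k-1}$ terms. Lemma 5.5 serves as a robust substitute for Kruskal's uniqueness theorem [17]. Matroids were used to generalize that theorem by Lovitz and Petrov [18].

The moment vector is part of the syndrome of the Reed–Muller code of length $2^q$ and order $q-k-1$. By Proposition 5.3 and Lemma 5.4, searching for a good tuple with the given syndrome corrects $\Omega(q^{k-1})$ random errors with high probability. The bound of Abbe, Shpilka and Wigderson [1] has order $q^{\lfloor(k-1)/2\rfloor}$, which would not suffice for Theorem 5.1.

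## 7 Conclusion and Limitations

Producing one extra copy costs as much as learning for hypergraph states of fixed order. The same holds for every complex polynomial class, up to the logarithm of its degree.

We do not characterize all classes for which the two tasks are equally hard. Theorem 3.1 concerns pure states and requires a whole complex variety. A small open piece does not suffice, since it can be cloned by appending a fixed state. We do not know whether the logarithms in Examples 4.5 and 4.6 are necessary, and we do not treat the $\mathsf{QAC}^0$ circuits also named in [5]. The constants $c_k$ are not optimized, and the procedures of Section 4 need not be computationally efficient.

## A Proofs

### A.1 Complex varieties

**Proof of Lemma 2.4.** Let $X$ be the closure of the class. Choose a $D$-dimensional affine subspace $V\subseteq\mathbb C^P$ on which the induced map to $\mathbb P$ has rank $D$ at some point. Since $X$ is irreducible, the image of $V$ is Zariski dense in $X$. Composition with $\Psi|_V$ is therefore injective on the space of degree-$j$ forms restricted to $X$, which has dimension $h_{\mathcal S}(j)$. The images are polynomials of degree at most $kj$ in $D$ variables. Hence $h_{\mathcal S}(j)\le\binom{kj+D}{D}\le k^D\binom{j+D}{D}$. ∎

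**Proof of Lemma 3.2.** Let $\vartheta_i=(g^{-1}dg)_{i0}$. The forms $\vartheta_i,\bar\vartheta_i$ are dual to $\nabla_i,\bar\nabla_i$ and vanish along the fibres of the map $\mathsf U\to\mathbb P$, $g\mapsto[ge_0]$. By equivariance, the one-form
$$\tilde\alpha=\sum_{i\ge1}\langle f,\bar\nabla_if\rangle\,\bar\vartheta_i$$
is $\mathsf U_0$-invariant. It is thus the pullback of a smooth one-form $\alpha$ on $\mathbb P$.

We have $\tilde\alpha(\nabla_i)=0$, and the bracket (1) is tangent to the fibres. Cartan's formula gives
$$d\tilde\alpha(\nabla_i,\bar\nabla_i)=\nabla_i\langle f,\bar\nabla_if\rangle=\|\bar\nabla_if\|^2+\langle f,\nabla_i\bar\nabla_if\rangle .$$
At $g(x)$, the fields $\nabla_1,\dots,\nabla_D$ project to a unitary basis of $T_x^{1,0}X$, up to a fixed normalization. On the regular part of $X$ we therefore have
$$d\alpha\wedge\omega^{D-1}=c\sum_{i=1}^Dd\tilde\alpha(\nabla_i,\bar\nabla_i)\;\omega^D$$
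for a constant $c\ne0$. The left side equals $d(\alpha\wedge\omega^{D-1})$. Stokes' theorem for analytic varieties [12, Chapter 0, §2] states that $\int_{X_{\rm reg}}d\beta=0$ for every smooth $(2D-1)$-form $\beta$ on $\mathbb P$. This proves the first identity. For the second, use $\sum_i\langle f,\nabla_if\rangle\vartheta_i$. ∎

**Proof of Lemma 3.3.** For $h\in\mathsf U_0$ we have $w(gh)=h_{00}^n(h^{-1})^{\otimes N}w(g)$, so every $w_j$ is equivariant. If $Ae_0=A_{00}e_0$, differentiation gives
$$\partial_Aw=(nA_{00}-\varrho(A))\,w .$$
Put $a_i=\varrho(E_{0i})$, which maps level $j+1$ to level $j$. All sums over $i$ below run from $1$ to $D$. The last formula and (1) give
$$\bar\nabla_iw_j=a_iw_{j+1},\qquad\sum_i[\nabla_i,\bar\nabla_i]w_j=\big(T-(m-j)D\big)w_j .$$
Identify $\mathrm{Sym}^N$ with homogeneous polynomials, so that $\varrho(E_{il})=x_i\,\partial/\partial x_l$. Then
$$\sum_ia_i^*a_i=(N-j)T\ \text{ on level }j+1,\qquad\sum_ia_ia_i^*=(N-j)(D+T)\ \text{ on level }j .$$

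Define
$$A_j=\int\sum_i\|\bar\nabla_iw_j\|^2=(N-j)t_{j+1},\qquad B_j=\int\sum_i\|\nabla_iw_j\|^2 .$$
Subtracting the two identities of Lemma 3.2 gives
$$A_j=B_j+(m-j)Dp_j-t_j.\tag{2}$$
The first identity alone gives $A_j=-\int\sum_i\langle a_i^*w_j,\nabla_iw_{j+1}\rangle$. By Cauchy–Schwarz,
$$A_j^2\le(N-j)(Dp_j+t_j)\,B_{j+1}.\tag{3}$$

We prove by induction on $j=0,\dots,m-1$ that
$$B_j\ge(m-j+1)t_j\qquad\text{and}\qquad A_j\ge(m-j)(Dp_j+t_j).$$
The first inequality holds at $j=0$ because $t_0=0$. By (2), the first implies the second. Substituting the second into (3) gives $(m-j)A_j^2\le(N-j)A_jB_{j+1}$. Hence $B_{j+1}\ge(m-j)t_{j+1}$, which also holds if $A_j=0$, since then $t_{j+1}=0$. This is the first inequality at $j+1$.

The lemma follows for $j<m$. For $j\ge m$, its right side is nonpositive. ∎

**Proof of Theorem 3.1.** *Cloning.* Put $q_0=p_0$ and $q_j=t_j/j$ for $j\ge1$, so that $q_j\le p_j$. For $j<m$, Lemma 3.3 gives
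$$(N-j)(j+1)\,q_{j+1}\ge(m-j)(D+j)\,q_j .$$
Consequently, for $0\le j\le m$,
$$p_j\ge q_j\ge p_0\binom{D-1+j}{j}\frac{\binom mj}{\binom Nj}=p_0\binom{D-1+j}{j}\frac{\binom{N-j}{n}}{\binom Nn}.$$
By Vandermonde's identity, $\sum_{j=0}^m\binom{D-1+j}{j}\binom{N-j}{n}=\binom{N+D}{n+D}$. Therefore $\sum_jp_j\ge p_0\binom{N+D}{D}/\binom{n+D}{D}$. Written in terms of $K$, this is
$$\int_X|\langle\psi^{\otimes N},K\psi^{\otimes n}\rangle|^2\,d\mu\le\frac{\binom{n+D}{D}}{\binom{N+D}{D}}\int_X\|K\psi^{\otimes n}\|^2\,d\mu .$$
The inequality extends to maps $K$ into $\mathcal H^{\otimes N}$. Indeed, replacing $K$ by $P_{\rm sym}K$ preserves the left side and does not increase the right side. Summing over the Kraus operators of a channel proves the cloning bound.

*Learning.* Summing Lemma 3.3 over $j$ gives $(n+1)\sum_jt_j\ge D\sum_j(m-j)p_j$. Since $t_j\le jp_j$,
$$\sum_jjp_j\ge\frac{mD}{n+1+D}\sum_jp_j .$$
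Given a learner, consider the channel that runs it and prepares $\hat\psi^{\otimes N}$. Its Kraus operators map into $\mathrm{Sym}^N$. Summing the last inequality over them gives
$$N\,\mathbb E\big[1-|\langle\hat\psi,\psi\rangle|^2\big]\ge\frac{(N-n)D}{n+1+D},\qquad\psi\sim\mu .$$
Divide by $N$ and let $N\to\infty$. ∎

### A.2 Upper bounds

**Proof of Lemma 4.2.** Inverses are taken on supports, and identity factors are omitted. Both procedures are completed arbitrarily outside the support of $\tau_n$. The relative entropy of $\tau_N$ with respect to $\tau_n\otimes I$ is $S(\tau_n)-S(\tau_N)$.

Let the prior have weights $\pi_\phi$. The learner uses the measurement with elements $\pi_\phi\tau_n^{-1/2}[\phi]^{\otimes n}\tau_n^{-1/2}$ and outputs $\phi$. Its average fidelity is
$$\operatorname{tr}\big(\tau_{n+1}\tau_n^{-1/2}\tau_{n+1}\tau_n^{-1/2}\big).$$
The logarithm of this trace is the sandwiched Rényi divergence of order $2$ of $\tau_{n+1}$ from $\tau_n\otimes I$. It is at least the relative entropy [20], which is $-\Delta_{n+1}$.

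The cloner is $\Lambda(\rho)=\tau_N^{1/2}(\tau_n^{-1/2}\rho\,\tau_n^{-1/2}\otimes I)\tau_N^{1/2}$. Since $I\ge[\psi]^{\otimes m}$, its average fidelity is at least
$$\mathbb E\big|\langle\psi^{\otimes N},\tau_N^{1/2}\tau_n^{-1/2}\psi^{\otimes N}\rangle\big|^2\ge\big(\operatorname{tr}\tau_N^{3/2}\tau_n^{-1/2}\big)^2 .$$
Let $(\lambda_i,\xi_i)$ and $(\nu_l,\eta_l)$ be the eigenpairs of $\tau_N$ and $\tau_n\otimes I$. The last trace is the mean of $(\lambda_i/\nu_l)^{1/2}$ under the probabilities $\lambda_i|\langle\xi_i,\eta_l\rangle|^2$. By Jensen's inequality it is at least $\exp\big((S(\tau_n)-S(\tau_N))/2\big)$. ∎

**Proof of Lemma 4.3.** By strong subadditivity, $\Delta_n$ is nonincreasing. Split $2n$ copies into two blocks $A$ and $B$ of size $n$, and apply the learner of Lemma 4.2 to $A$. Its output $\hat\psi$ has mean infidelity at most $\Delta_{n+1}\le\Delta_n$. Data processing gives
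$$n\Delta_{2n}\le S(\tau_{2n})-S(\tau_n)=S(B|A)\le S(B|\hat\psi).$$

Condition on $\hat\psi=\phi$. Let $Q=I-[\phi]$, and let $W$ be the sum of $Q$ over the registers of $B$. The component of $\psi^{\otimes n}$ in the eigenspace $W=j$ is a multiple of
$$P_{\rm sym}\big(\phi^{\otimes(n-j)}\otimes(Q\psi)^{\otimes j}\big).$$
This vector is a fixed linear image of $\psi^{\otimes j}$. These components therefore span a space $V_j$ of dimension at most $h_{\mathcal S}(j)$. The conditional state $\rho$ of $B$ is supported on $\bigoplus_jV_j$, so the Gibbs variational principle gives
$$S(\rho)\le\tfrac14\operatorname{tr}\rho W+\log\sum_jh_{\mathcal S}(j)e^{-j/4}\le\tfrac14\operatorname{tr}\rho W+\log\frac{\delta}{(1-e^{-1/4})^{D+1}}\le\tfrac14\operatorname{tr}\rho W+L .$$
The mean of $\operatorname{tr}\rho W$ is $n$ times the mean infidelity. Hence
$$2n\Delta_{2n}\le\tfrac12\,n\Delta_n+2L .$$
Also $\Delta_1\le\log h_{\mathcal S}(1)\le L$. By induction, $n\Delta_n\le4L$ whenever $n$ is a power of two. Monotonicity gives the claim for all $n$. ∎

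**Proof of Theorem 4.1.** Lemmas 4.2 and 4.3, together with $\sum_{j=n+1}^N1/j\le\log(N/n)$, give both bounds on average for every finitely supported prior. The average fidelity is bilinear in the prior and the channel. The admissible channels form a compact convex set in both tasks. The minimax theorem therefore gives the worst-case bounds. ∎

**Proof of Corollary 4.4.** The ratio in Theorem 3.1 equals
$$\prod_{j=n+1}^{n+m}\frac{j}{j+D}\le\Big(1+\frac{mD}{n+m}\Big)^{-1}.$$
Fidelity $1-\epsilon$ thus requires $n\ge mD(1-\epsilon)/\epsilon-m\ge mD/(2\epsilon)$. Risk $\epsilon$ requires $n\ge D/\epsilon-D-1\ge D/(2\epsilon)$.

By Lemma 2.4, Theorem 4.1 applies with $L\le D(4+\log k)$. Since $(n/N)^{8L}\ge1-8Lm/n$, it suffices to take $n=\lceil8Lm/\epsilon\rceil$ for cloning and $n=\lceil8L/\epsilon\rceil$ for learning. ∎

### A.3 Hypergraph states

**Proof of Lemma 5.4.** We first show that if a subset of $(\mathbb F_2^b)^d$ has density greater than $d2^{-b/2}$, then its product tensors span at least $(b/2)^d$ dimensions. This is clear for $d=1$.

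For $d>1$, call a first factor *popular* if its fibre has density greater than $(d-1)2^{-b/2}$. Popular vectors have density greater than $2^{-b/2}$, so they include at least $b/2$ linearly independent vectors. By induction, the fibre of each contributes at least $(b/2)^{d-1}$ dimensions. These contributions form a direct sum, which proves the claim.

Now expose the $t$ tensors in order. The earlier ones always span fewer than $(b/2)^d$ dimensions. The next one therefore lies in their span with conditional probability at most $d2^{-b/2}$. Both bounds follow. ∎

**Proof of Lemma 5.5.** For $A\subseteq E$, let $\operatorname{rk}A$ be the dimension of the projection of $G$ to $A$. This is the rank function of the matroid of coordinate functionals on $G$. Write $\operatorname{rk}(A|B)=\operatorname{rk}(A\cup B)-\operatorname{rk}B$.

Each half of $E$ has $N$ elements and rank $N-r$. Hence $|A\cap E_i|\le\operatorname{rk}A+r$ for $i=1,2$, and
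$$\varphi(A):=\tfrac94\operatorname{rk}A-|A|\ \ge\ \tfrac14\operatorname{rk}A-2r.\tag{4}$$

*Part 1.* Let $A_0$ minimize $\varphi$, so that $\varphi(A_0)\le0$. For $A,J\subseteq E\setminus A_0$, put
$$f_J(A)=3\operatorname{rk}(A|A_0)-|A|-2|A\cap J| .$$
Minimality of $A_0$ gives $f_\emptyset\ge0$. Choose $J$ maximal under inclusion subject to $f_J\ge0$, and put $t=|J|$.

Edmonds' theorem [10] states that a matroid can be partitioned into three independent sets if every subset has size at most three times its rank. Apply it after contracting $A_0$ and replacing each element of $J$ by three parallel copies. Its hypothesis is exactly $f_J\ge0$.

Each of the three independent sets contains one copy of each element of $J$. We obtain a partition $E\setminus(A_0\cup J)=Z_1\sqcup Z_2\sqcup Z_3$ in which each $J\cup Z_i$ is independent after contracting $A_0$. In particular, $t\le N$. Independence means that $\{g\in G:g|_{A_0}=0\}$ projects onto $\mathbb F_2^{J\cup Z_i}$. Let $G_i$ be the image of a linear section over $\mathbb F_2^J\times\{0\}$. It projects bijectively onto $\mathbb F_2^J$ and vanishes on $A_0\cup Z_i$.

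*Part 2.* Let $A^*$ minimize $\varphi$ among the sets containing $A_0\cup J$. Then $\varphi(A^*)\le\varphi(A_0\cup J)\le5t/4$, so (4) gives $\operatorname{rk}A^*\le8r+5t$. Minimality also gives
$$|B|\le\tfrac94\operatorname{rk}(B|A^*)\qquad\text{for all }B\subseteq E\setminus A^*.\tag{5}$$

Take $e\notin A^*$. Since $J\cup\{e\}$ is not admissible, some $A\subseteq E\setminus A_0$ contains $e$ and has $f_J(A)\le1$. Put $B=A\setminus A^*$. By submodularity of rank and $J\subseteq A^*$,
$$3\operatorname{rk}(B|A^*)-|B|\le f_J(A)-f_J(A\cap A^*)\le1 .$$
Together with (5) and $B\ne\emptyset$, this forces $\operatorname{rk}(B|A^*)=1$ and $|B|=2$.

By (5), the contraction by $A^*$ has no loops and no three parallel elements. Thus $E\setminus A^*$ splits into parallel pairs. Over $\mathbb F_2$, parallel functionals are equal. The space $G^*=\{g\in G:g|_{A^*}=0\}$ therefore lies in the space $H^*$ of vectors that vanish on $A^*$ and are constant on each pair. Moreover,
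$$\dim G^*=N-r-\operatorname{rk}A^*\ge N-9s,\qquad\dim H^*\le N .$$

Let $M$ consist of the pairs that meet both halves. Since $H_M\subseteq H^*$, the space $G\cap H_M$ has codimension at most $9s$ in $H_M$. Finally, $G^*$ projects injectively to $E_1$, and at most $(N-|M|)/2$ pairs lie inside $E_1$. Hence $N-9s\le|M|+(N-|M|)/2$, that is, $|M|\ge N-18s$. ∎

**Proof of Proposition 5.3.** We use the following restriction principle. The probability that a multilinear map vanishes at independent uniform arguments does not decrease when an argument is restricted to a subspace. Indeed, with the other arguments fixed, this probability is $2^{-\rho}$ for the rank $\rho$ of a linear map, and restriction does not increase rank.

Write a pair of tuples as an array $(z_e)_{e\in E}$. Each of the $q$ coordinates gives a *column* in $\mathbb F_2^E$. Fix $\mathbf x=(x_e)_{e\in E}$ with both halves good, and define
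$$G=\Big\{g\in\mathbb F_2^E:\sum_eg_e\,x_e^1\otimes\dots\otimes x_e^d=0\Big\}.$$
By goodness, $G$ projects injectively to each half. Let $r,t,s,M$ be given by Lemma 5.5. They depend only on $\mathbf x$.

If the moment vectors are equal, then each of the other $q-da$ columns lies in $G$. In addition, regarding $x_e$ as a vector in $\mathbb F_2^{da}$,
$$\sum_ey_e^1\otimes\dots\otimes y_e^k=0,\tag{6}$$
$$\sum_ex_e\otimes u_e^1\otimes\dots\otimes u_e^d=0.\tag{7}$$
There are $2^{(N-r)(q-da)}$ ways to choose the columns in $G$. Choose them uniformly. Then (6) and (7) are independent events.

*Event (6).* Restrict the columns of $y^i$ to $G_{\min\{i,3\}}$. Only the terms with $e\in J$ remain, and their factors are independent and uniform. Condition on the first $d$ factors and apply Lemma 5.4 with vectors of length $\ell$. This gives
$$\Pr(6)\le\mathbb E\,2^{-\ell(t-\kappa)}\le(2^{-\ell}+d2^{-\ell/2})^t\le(k2^{-\ell/2})^t .$$

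*Event (7).* Restrict the $db$ columns of $u$ to $G\cap H_M$. The uniform law on this space is at most $2^{9s}$ times the uniform law on $H_M$. Hence $\Pr(7)\le2^{9sdb}P_M(\mathbf x)$, where
$$P_M(\mathbf x)=\Pr\Big(\sum_{ee'\in M}(x_e+x_{e'})\otimes u_e^1\otimes\dots\otimes u_e^d=0\Big)$$
and the vectors $u_e^i$ are independent and uniform, one set for each edge.

Since $2^{-(q-da)}\le k2^{-\ell/2}$, the number of completions of $\mathbf x$ is at most
$$2^{N(q-da)}\big(k2^{-\ell/2+9db}\big)^s\,P_M(\mathbf x).\tag{8}$$

*Summing over $\mathbf x$.* Fix a matching $M$ with $N-i$ edges. There are $2^{da(N+i)}$ choices of $x_e$ on $E_1$ and on the unmatched part of $E_2$. The rest of $\mathbf x$ is determined by the differences $x_e+x_{e'}$ along the edges. Given $u$, exactly $2^{da\kappa}$ choices of differences satisfy the equation defining $P_M$, where $\kappa$ is the rank deficiency of the tensors $u_e^1\otimes\dots\otimes u_e^d$. By Lemma 5.4 and $b=4da$,
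$$\sum_{\mathbf x}P_M(\mathbf x)\le2^{da(N+i)}(1+d2^{-da})^N .$$

There are $\binom Ni^2(N-i)!\le N!\,N^i$ such matchings, and only $i\le18s$ occurs. Each $s$ arises from at most $s+1$ pairs $(r,t)$. Summing (8), the total count is at most
$$N!\,2^{qN}(1+d2^{-da})^N\sum_{s\ge0}(s+1)\gamma^s,\qquad\gamma=k\,2^{-\ell/2+9db}\,(2N2^{da})^{18}.$$
For large $q$ we have $2N\le2^a$. Since $d\ge2$,
$$\log_2(\gamma/k)\le a\big(-60d^2+36d^2+18(d+1)\big)\le-a .$$
The series and the factor $(1+d2^{-da})^N$ therefore both tend to $1$. ∎

**Proof of Theorem 5.1.** Let $N=n+1\le(a/2)^d$, with $q$ large. Draw $f(z)=\langle\theta,v(z)\rangle$ with $\theta$ uniform. Then
$$\psi_f^{\otimes N}=2^{-qN/2}\sum_{\mathbf z}(-1)^{\langle\theta,\sigma(\mathbf z)\rangle}|\mathbf z\rangle .$$
Let $\Gamma$ be the set of good tuples that share their moment vector with at most $2^{q/2}N!$ good tuples. Let $\Pi$ project onto the span of the corresponding basis vectors. Lemma 5.4 with vectors of length $a$, Proposition 5.3 and Markov's inequality give
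$$\|(I-\Pi)\psi_f^{\otimes N}\|^2=\Pr(\mathbf z\notin\Gamma)\le Nd2^{-a/2}+2\cdot2^{-q/2}.$$

The matrix $\mathbb E_f\,\Pi[\psi_f]^{\otimes N}\Pi$ is block diagonal, with one block for each moment vector. Every block is $2^{-qN}$ times an all-ones matrix of size at most $2^{q/2}N!$. Its operator norm is therefore at most $N!\,2^{q/2-qN}$.

For any channel $\Lambda$, we have $\Lambda([\psi_f]^{\otimes n})\le\Lambda(P_{\rm sym})$. The trace of the right side is $\binom{2^q+n-1}{n}\le2\cdot2^{qn}/n!$. Consequently,
$$\mathbb E_f\big\langle\Pi\psi_f^{\otimes N},\Lambda([\psi_f]^{\otimes n})\,\Pi\psi_f^{\otimes N}\big\rangle\le2N2^{-q/2}.$$
Every state $\rho$ satisfies $\langle\xi+\eta,\rho(\xi+\eta)\rangle\le2\langle\xi,\rho\xi\rangle+2\|\eta\|^2$. Apply this with $\xi=\Pi\psi_f^{\otimes N}$ and $\eta=(I-\Pi)\psi_f^{\otimes N}$ to obtain
$$F_{\mathcal S}(n,n+1)\le4(N+1)2^{-q/2}+2Nd2^{-a/2}.$$
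For fixed $k$, we have $a=\Theta(q)$ and $N\le q^{k-1}$. The theorem follows by taking $c_k$ small enough. ∎
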